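Claude

*Autonomous unpublished manuscript*

Research Article

# Decoding Restricted \(p\)-Isometries by Linear Programming in Partially Sparse Signal Recovery

For \(0<p<1\), the restricted \(p\)-isometry property guarantees recovery by a nonconvex program that is NP-hard in general. We prove that it also guarantees recovery by a linear program. Fix \(p\) and \(\delta<1\), and suppose that the partial \(p\)-isometry constant of order \(s\) is at most \(\delta\). Then one linear program stably recovers all signals whose sparse part has at most \(cs/\ln^2s\) nonzero entries, where \(c=c(p,\delta)>0\). The program uses one weight per row. These weights depend only on the matrix, but we do not compute them in polynomial time. We show that an efficient decoder without preprocessing would solve a planted sparse vector problem. We also find the sharp order of sparsity guaranteed for ordinary \(l_1\) minimization, and we show that for low-rank matrices the nuclear norm already succeeds up to rank \(cs\).

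## 1. Introduction

In partially sparse signal recovery (PSSR), one observes \(b=A_1x+A_2y\in\mathbb R^M\), where \(x\) is sparse and \(y\in\mathbb R^r\) is arbitrary. The model arises in imaging with partly known support [1] and in the estimation of sparse Hessians [2, 3]. Chartrand and Staneva [4] introduced the restricted \(p\)-isometry property (\(p\)-RIP) to analyze \(l_p\) minimization with \(p<1\), and Bi, Kong, and Xiu [5] carried it over to PSSR. There are also versions for compressible signals [6], block sparsity [7], and low-rank matrices [8].

These guarantees concern a global minimizer of a nonconvex problem, and \(l_p\) minimization is strongly NP-hard [9]. Convergence results for nonconvex iterations, such as those in [10], need a good starting point. For \(p\ge1\), isometry conditions of this kind do lead to convex decoders [11, 12]. The argument passes from sparse vectors to their convex hull by the triangle inequality, and this step fails for \(p<1\). This leaves a basic question: does the \(p\)-RIP by itself allow efficient recovery? We know of no earlier result on this question for general matrices with \(p<1\).

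Fix \(p<1\) and \(\delta<1\), and assume the partial \(p\)-RIP of order \(s\) with constant \(\delta\). We show that a suitable rescaling of the rows, together with the removal of a few large entries from each column, produces a restricted \(1\)-isometry of order \(cs/\ln^2s\). The removed entries act on a sparse signal like a small set of corrupted measurements. A linear program can therefore recover the signal, exactly from exact data and stably otherwise. The constants depend only on \(p\) and \(\delta\).

Two further results explain the form of this decoder. First, ordinary \(l_1\) minimization is guaranteed only up to sparsity of order \(s(s/(M-r))^{2/p-2}\), and it can fail on a \(1\)-sparse vector. Second, our row weights come from an offline computation that is not known to be efficient. An efficient decoder without such a step would solve a planted sparse vector problem for which we know no efficient algorithm. For low-rank matrices neither difficulty occurs.

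Several ideas in the proofs are classical. The row weights come from a variant of the change of density of Nikishin, Maurey, and Pisier [13–15]. That theory starts from an operator bounded on a convex body, whereas the \(p\)-RIP gives a bound only on sparse vectors. We bridge this gap using Maurey's random sparsification and a truncation modeled on Kolmogorov's three-series theorem. The use of an \(l_1\) loss against corrupted measurements is well established [16, 17]. The low-rank result is in the spirit of Kalton's observation that Schatten classes with \(p<1\) are not natural quasi-Banach spaces; see [18].

Section 2 fixes the model and notation. Section 3 contains the results and their proofs. Section 4 lists what remains open.

## 2. Preliminaries

Throughout, \(0<p<1\) and \(0<\delta<1\). Let \(A=[A_1,A_2]\), where \(A_1\in\mathbb R^{M\times n}\) and \(A_2\in\mathbb R^{M\times r}\) has full column rank. Put
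\[
B=I-A_2(A_2^TA_2)^{-1}A_2^T,\qquad \Phi=BA_1. \tag{1}
\]
The case \(r=0\), \(B=I\) is ordinary sparse recovery. The partial \(l_p\) minimization problem is
\[
\min\|x\|_p^p\quad\text{s.t.}\quad A_1x+A_2y=b. \tag{2}
\]
A vector \(x\) extends to a feasible pair exactly when \(\Phi x=Bb\), and it then determines \(y\).

**Definition 1** (see [4, 5]). The partial \(p\)-isometry constant \(\delta_s\) of \(A\) is the least number such that
\[
(1-\delta_s)\|x\|_2^p\le\|\Phi x\|_p^p\le(1+\delta_s)\|x\|_2^p \tag{3}
\]
whenever \(x\) has at most \(s\) nonzero entries.

**Theorem 2** (see [5]). *Let \(a>1\) with \(ak\) an integer. If \(\delta_{(a+1)k}<(a^{1-p/2}-1)/(a^{1-p/2}+1)\), then (2) recovers every pair \((x,y)\) with \(x\) \(k\)-sparse.*

We write \(\sigma_k(x)_p\) for the \(l_p\) distance from \(x\) to the \(k\)-sparse vectors. The letters \(c,C\) denote positive constants that depend only on \(p\) and \(\delta\), unless stated otherwise.

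We use the subadditivity of \(\|\cdot\|_p^p\) and three elementary facts. First, if \(\delta_s<1\) and \(x\) is \(t\)-sparse, then Hölder's inequality gives
\[
\|x\|_p^p\le t^{1-p/2}\|x\|_2^p,\qquad
\|\Phi x\|_p^p\le2(1+t/s)^{1-p/2}\|x\|_2^p. \tag{4}
\]
For the second bound, split \(x\) into \(\lceil t/s\rceil\) disjoint \(s\)-sparse pieces.

Second, let \(x^0,x^1,\dots\) be the consecutive blocks of \(t\) entries of \(x\), in decreasing order of magnitude. Then for \(q>0\),
\[
\|x^{j+1}\|_2\le t^{1/2-1/q}\|x^j\|_q,\qquad
\|x-x^0\|_2\le\frac{\|x\|_1}{\sqrt{t+1}}. \tag{5}
\]
The last bound also holds for \(t=0\), with \(x^0=0\).

Third, for vectors \(u^1,\dots,u^T\) and independent random signs \(\varepsilon_l\),
\[
\sum_i\max_l|u^l_i|^p\le2\,\mathbb E\Big\|\sum_l\varepsilon_lu^l\Big\|_p^p. \tag{6}
\]
To see this in coordinate \(i\), fix all signs except that of the largest term. One of the two remaining choices makes the sum at least as large as that term in absolute value.

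## 3. Main Results

In Lemmas 3 and 4 and Theorems 5 and 6, we assume that \(3\le s\le n\) and \(\delta_s\le\delta\). The first lemma shows that large individual entries are the only obstacle to extending the upper bound in (3) to the convex hull of the sparse unit vectors.

**Lemma 3.** *There are numbers \(m_i\ge0\) with \(\sum_im_i^p\le8s^{p/2}\) and the following property. Let \(\Psi\) retain the entries of \(\Phi\) with \(|\Phi_{ij}|>m_i\), with zeros elsewhere, and let \(G=\Phi-\Psi\). Then, with \(K=1040\),*
\[
\|\Psi e_j\|_p^p\le8s^{p/2-1}\quad\text{for all }j, \tag{7}
\]
\[
\|Gz\|_p^p\le K\Big(\|z\|_2+\frac{\|z\|_1}{\sqrt s}\Big)^p\quad\text{for all }z\in\mathbb R^n. \tag{8}
\]

*Proof.* For a set \(J\) of columns, let \(F(J)=\sum_i\max_{j\in J}|\Phi_{ij}|^p\), with \(F(\emptyset)=0\). Build \(J\) in \(s\) steps, each time adding a column that increases \(F\) the most. By (3) and (6), \(F(J)\le4s^{p/2}\). Define
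\[
m_i^p=2\max_{j\in J}|\Phi_{ij}|^p .
\]
The increase offered by a fixed column does not grow as \(J\) grows. At the end it is therefore at most each of the \(s\) increases that were realized. Hence
\[
\sum_i\big(|\Phi_{ij}|^p-m_i^p/2\big)_+\le F(J)/s\le4s^{p/2-1}.
\]
If \(|\Phi_{ij}|>m_i\), the \(i\)th summand is at least \(|\Phi_{ij}|^p/2\). This proves (7).

For (8), normalize \(\|z\|_2+\|z\|_1/\sqrt s=1\) and put \(\pi_j=\min\{1,\sqrt s|z_j|\}\). Let \(X\) have independent coordinates, equal to \(z_j/\pi_j\) with probability \(\pi_j\) and to zero otherwise. Let \(t=\|X\|_0\). Then
\[
\mathbb EX=z,\qquad \mathbb Et\le s,\qquad
\mathbb E\|X\|_2^2\le\|z\|_2^2+\|z\|_1/\sqrt s\le1 .
\]
By (4), (7), and Hölder's inequality,
\[
\mathbb E\|GX\|_p^p\le
\mathbb E\Big[\big(2(1+t/s)^{1-p/2}+8(t/s)^{1-p/2}\big)\|X\|_2^p\Big]\le12. \tag{9}
\]

Fix a row \(i\). Let \(Y=(GX)_i\), with mean \(\mu=(Gz)_i\) and variance \(v\). The variable \(Y-\mu\) is a sum of independent centered terms, each bounded by \(\beta=m_i/\sqrt s\). Thus \(\mathbb E(Y-\mu)^4\le3v^2+\beta^2v\). If \(|\mu|>\beta\), then
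\[
\mathbb EY^4\le8(\mu^4+3v^2+\mu^2v)\le24(\mathbb EY^2)^2 ,
\]
and the Paley–Zygmund inequality gives \(\mathbb P(|Y|\ge|\mu|/2)\ge(3/4)^2/24>1/43\). So, whether or not \(|\mu|>\beta\),
\[
|(Gz)_i|^p\le s^{-p/2}m_i^p+86\,\mathbb E|(GX)_i|^p .
\]
Summing over \(i\) and using (9), we obtain \(\|Gz\|_p^p\le8+86\cdot12=K\). ∎

The next lemma is the change of density. It provides one envelope that controls all the vectors \(Gz\).

**Lemma 4.** *Let \(R_0=(4K)^{1/(1-p)}\). There are numbers \(t_i\ge0\) with \(\sum_it_i^p\le R_0\) such that, for all \(z\in\mathbb R^n\),*
\[
\sum_i\big(|(Gz)_i|^p-t_i^p\big)_+\le\|z\|_2^2+\frac{\|z\|_1}{\sqrt s}. \tag{10}
\]

*Proof.* Define the gain and the cost of a finite family \((z^l)\) by
\[
g=\sum_i\max_l|(Gz^l)_i|^p,\qquad
\omega=\sum_l\Big(\|z^l\|_2^2+\frac{\|z^l\|_1}{\sqrt s}\Big).
\]
By (6), (8), and Jensen's inequality,
\[
g\le2K(\sqrt\omega+\omega)^p\le4K\max\{1,\omega\}^p .
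\]
Since \(p<1\), every family with \(g\ge\omega\) has \(\omega\le R_0\) and \(g\le R_0\).

Keeping one maximizing member for each row preserves the gain and does not increase the cost. To maximize \(g-\omega\) over all finite families, it therefore suffices to consider \(M\)-tuples of cost at most \(R_0\), with zero members allowed. By compactness the maximum is attained, and it is nonnegative.

Take a maximizing family and put \(t_i=\max_l|(Gz^l)_i|\), so that \(\sum_it_i^p\le R_0\). Adjoining \(z\) increases the gain by the left side of (10) and the cost by the right side. Maximality gives (10). ∎

We can now pass from the exponent \(p\) to the exponent \(1\). Given positive numbers \(\rho_1,\dots,\rho_M\), define
\[
\Lambda_{ij}=\begin{cases}\Phi_{ij},&|\Phi_{ij}|>\sqrt s\,\rho_i,\\0,&\text{otherwise},\end{cases}
\qquad H=\Phi-\Lambda,\qquad W=\operatorname{diag}(\rho_i^{p-1}). \tag{11}
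\]
For a set \(E\) of rows, put \(\nu(E)=\sum_{i\in E}\rho_i^p\).

**Theorem 5.** *There are constants \(c_1,C_1,R>0\), depending only on \(p\) and \(\delta\), and numbers \(\rho_i>0\) with \(1\le\sum_i\rho_i^p\le R\), such that for every column \(j\), every set \(E\) of rows, and every \(z\in\mathbb R^n\),*
\[
\nu(\{i:\Lambda_{ij}\ne0\})\le8/s, \tag{12}
\]
\[
\|(WHz)_E\|_1\le C_1\sqrt{\nu(E)}\,\|z\|_2+C_1\frac{\ln s}{\sqrt s}\|z\|_1, \tag{13}
\]
\[
\|WHz\|_1\ge c_1\|z\|_2-C_1\frac{\ln s}{\sqrt s}\|z\|_1. \tag{14}
\]
*In particular, \(c\|z\|_2\le\|WHz\|_1\le C\|z\|_2\) whenever \(\|z\|_0\le cs/\ln^2s\).*

*Proof.* Take
\[
\rho_i^p=t_i^p+s^{-p/2}m_i^p+1/M,\qquad R=R_0+9 .
\]
Since \(\sqrt s\rho_i\ge m_i\), every nonzero entry of \(\Lambda\) is an entry of \(\Psi\). The left side of (12) is thus at most \(s^{-p/2}\|\Psi e_j\|_p^p\le8/s\).

We next prove (13). We may assume that \(z\ne0\) and \(E\ne\emptyset\). Put \(u=\|z\|_1/\sqrt s\). The matrix \(\Delta=H-G\) consists of those entries of \(\Psi\) that have magnitude at most \(\sqrt s\rho_i\). By (7),
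\[
\sum_i\rho_i^{p-1}|\Delta_{ij}|\le s^{(1-p)/2}\sum_i|\Delta_{ij}|^p\le8/\sqrt s ,
\]
so \(\|W\Delta z\|_1\le8u\).

To treat \(G\), let \(f_i=|(Gz)_i|/\rho_i\). Since \(|G_{ij}|\le\sqrt s\rho_i\), we have \(f_i\le su\). For \(\tau>0\), apply (10) to \(2^{1/p}z/\tau\). Each row with \(f_i>\tau\) contributes at least \(\rho_i^p\) to the left side, and so
\[
\nu(\{f>\tau\})\le4^{1/p}\Big(\frac{\|z\|_2^2}{\tau^2}+\frac u\tau\Big). \tag{15}
\]
With \(\tau_0=\max\{\|z\|_2/\sqrt{\nu(E)},\,u\}\), it follows that
\[
\begin{aligned}
\|(WGz)_E\|_1&=\int_0^{su}\nu(E\cap\{f>\tau\})\,d\tau\\
&\le\tau_0\nu(E)+4^{1/p}\big(\|z\|_2^2/\tau_0+u\ln s\big)\\
&\le(1+4^{1/p})\sqrt{\nu(E)}\,\|z\|_2+(R+4^{1/p}\ln s)u .
\end{aligned}
\]
Together with the bound for \(\Delta\), this proves (13).

For (14), define \(\beta\) by \(8\beta^{1-p/2}=(1-\delta)/2\). Let \(z'\) retain the \(\lfloor\beta s\rfloor\) largest entries of \(z\). By (4) and (7), \(\|\Lambda z'\|_p^p\le\frac{1-\delta}2\|z'\|_2^p\). Then (3) and Hölder's inequality give
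\[
\frac{1-\delta}2\|z'\|_2^p\le\|Hz'\|_p^p\le R^{1-p}\|WHz'\|_1^p .
\]
Thus \(\|WHz'\|_1\ge c_1\|z'\|_2\). By (5), \(\|z-z'\|_2\le u/\sqrt\beta\), so (13) yields \(\|WH(z-z')\|_1\le Cu\ln s\). The triangle inequality proves (14), after enlarging \(C_1\).

The last assertion follows from \(\|z\|_1\le\sqrt{\|z\|_0}\,\|z\|_2\). ∎

Fix these \(\rho_i\) and put \(\lambda=3C_1\ln s/\sqrt s\). Our decoder is
\[
\hat x\in\arg\min_z\big\{\lambda\|z\|_1+\|W(Bb-Hz)\|_1\big\},\qquad
\hat y=(A_2^TA_2)^{-1}A_2^T(b-A_1\hat x). \tag{16}
\]
The minimization is a linear program with \(O(M+n)\) variables and constraints. It requires neither the sparsity of the signal nor the noise level. The following is our main theorem.

**Theorem 6.** *There are \(c,C>0\), depending only on \(p\) and \(\delta\), such that the following holds for \(1\le k\le cs/\ln^2s\). For all \(x,y,e\) and \(b=A_1x+A_2y+e\), every solution of (16) satisfies*
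\[
\|\hat x-x\|_2\le C\Big(\frac{\sigma_k(x)_p}{k^{1/p-1/2}}+\|Be\|_p\Big). \tag{17}
\]
*If \(x\) is \(k\)-sparse and \(e=0\), then \((\hat x,\hat y)=(x,y)\). In that case \((x,y)\) is also the unique minimizer of*
\[
\min\ \lambda\|z\|_1+\|W\Lambda z\|_1\quad\text{s.t.}\quad A_1z+A_2w=b. \tag{18}
\]

*Proof.* Put \(\theta=(c_1/(8C_1))^2\). Choose \(c\) so small that
\[
2k\le s,\qquad 16k/s\le\theta/2,\qquad 2\sqrt{2k}\,\lambda\le c_1/4 .
\]
Split \(x\) into blocks of size \(k\) as in (5), and let \(T\) index the first two blocks. Then \(\sum_{j\ge2}\|x^j\|_2^p\le k^{p/2-1}\sigma_k(x)_p^p\). Set \(e'=\Phi(x-x_T)+Be\) and \(\eta=\|e'\|_p\). We obtain
\[
\|x-x_T\|_2^p\le k^{p/2-1}\sigma_k(x)_p^p,\qquad
\eta^p\le2k^{p/2-1}\sigma_k(x)_p^p+\|Be\|_p^p. \tag{19}
\]

The residual of \(x_T\) in (16) is
\[
u=Bb-Hx_T=\Lambda x_T+e' .
\]
Let \(\tau=(2/\theta)^{1/p}\), and define
\[
E=\{i:\Lambda_{ij}\ne0\text{ for some }j\in T\}\cup\{i:|e'_i|>\tau\eta\rho_i\}.
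\]
The first set has \(\nu\)-measure at most \(16k/s\), by (12). The second has measure at most \(\tau^{-p}\), and is empty if \(\eta=0\). Hence \(\nu(E)\le\theta\). Outside \(E\) we have \(u_i=e'_i\), so
\[
\|(Wu)_{E^c}\|_1=\sum_{i\notin E}|e'_i|^p\big(|e'_i|/\rho_i\big)^{1-p}\le\tau^{1-p}\eta. \tag{20}
\]

Let \(h=\hat x-x_T\). The triangle inequality gives
\[
\|\hat x\|_1-\|x_T\|_1\ge\|h\|_1-2\sqrt{2k}\,\|h\|_2,
\]
\[
\|W(u-Hh)\|_1-\|Wu\|_1\ge\|WHh\|_1-2\|(WHh)_E\|_1-2\|(Wu)_{E^c}\|_1 .
\]
The objective of (16) at \(\hat x\) is at most its value at \(x_T\). Using (13), (14), and (20), we conclude that
\[
\big(c_1-2C_1\sqrt\theta-2\sqrt{2k}\,\lambda\big)\|h\|_2
+\Big(\lambda-3C_1\frac{\ln s}{\sqrt s}\Big)\|h\|_1\le2\tau^{1-p}\eta .
\]
The first coefficient is at least \(c_1/2\), and the second is zero. Together with (19), this proves (17).

If \(x\) is \(k\)-sparse and \(e=0\), then \(\hat x=x\), and hence \(\hat y=y\). Finally, every feasible point of (18) satisfies \(Bb-Hz=\Lambda z\). The objectives of (16) and (18) therefore agree on the feasible set, which contains \((x,y)\). ∎

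Thus the objective in (2) can be replaced by a polyhedral norm. The next theorem determines, up to constants, when the second term in (18) can be omitted.

**Theorem 7.** *Let \(d=M-r\) and \(\kappa=((1+\delta)/(1-\delta))^{1/p}\), and consider*
\[
\min\|z\|_1\quad\text{s.t.}\quad A_1z+A_2w=b. \tag{21}
\]

(a) *If \(s\le n\), \(\delta_s\le\delta\), and \(k<\dfrac{s}{4\kappa^2}\Big(\dfrac sd\Big)^{2/p-2}\), then (21) recovers every pair \((x,y)\) with \(x\) \(k\)-sparse.*

(b) *There is \(C=C(p,\delta)\) with the following property. If \(d\ge Cs\) and \(Cs(s/d)^{2/p-2}\le k\le s\), then for every \(r\ge0\) there is a matrix \(A\) with \(d+r\) rows, \(n=k+d\), and \(\delta_s\le\delta\), for which (21) fails on some \(k\)-sparse \(x\).*

*Proof.* (a) Note that \(s\le\operatorname{rank}\Phi\le d\). By the null space criterion [19], it suffices to prove \(\|h_T\|_1<1/2\) for \(|T|\le k\) on the polytope \(\{h\in\ker\Phi:\|h\|_1\le1\}\). By convexity, we may take \(h\) to be a vertex.

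A vertex has at most \(d+1\) nonzero entries. Otherwise, some nonzero kernel vector supported in \(\operatorname{supp}h\) would be orthogonal to \(\operatorname{sign}h\), and \(h\) could be moved in both directions along it.

Split \(h\) into blocks \(h^0,\dots,h^J\) of size \(s\), so that \(J\le d/s\). By (3), Hölder's inequality, and (5),
\[
(1-\delta)\|h^0\|_2^p\le(1+\delta)\sum_{j\ge1}\|h^j\|_2^p\le(1+\delta)(d/s)^{1-p}s^{-p/2}.
\]
Hence \(\|h_T\|_1\le\sqrt k\,\|h^0\|_2\le\kappa\sqrt{k/s}\,(d/s)^{1/p-1}<1/2\).

(b) It suffices to treat \(r=0\), since we can then use \(\operatorname{diag}(\Phi,I_r)\). Let \(\Gamma\) be a \(d\times(k+d)\) standard Gaussian matrix, and let \(\mu_p\) be the \(p\)th absolute moment of a standard Gaussian variable. The Gaussian concentration and covering argument of [4] shows that \((d\mu_p)^{-1/p}\Gamma\) has \(\delta_s\le\delta/2\) with probability at least \(3/4\), provided \(d\ge C'(p,\delta)\,s\ln(en/s)\). Since \(n\le2d\), this condition holds when \(d/s\) is large enough.

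Let \(x\) be the indicator of the first \(k\) coordinates, and let \(g=\Gamma x/\sqrt k\). Define \(z\) to vanish on these coordinates, with
\[
z_{k+i}=\frac{k(1+|g_i|)}{4d},\qquad1\le i\le d .
\]
The vector \(z\) is independent of the last \(d\) columns of \(\Gamma\). By Markov's inequality, each of the bounds \(\|g\|_2\le2\sqrt d\) and \(\|\Gamma z\|_2\le2\sqrt d\,\|z\|_2\) has probability at least \(3/4\). Fix an outcome in which all three events occur. Then \(\|z\|_1\le3k/4\) and \(\|\Gamma z\|_2\le3k/2\).

Let \(\Xi\) have the entry \(\psi_i=(\Gamma x-\Gamma z)_i/z_{k+i}\) in position \((i,k+i)\), and zeros elsewhere. Put
\[
\Phi=(d\mu_p)^{-1/p}(\Gamma+\Xi).
\]
Then \(\Phi z=\Phi x\) and \(\|z\|_1<\|x\|_1\), so (21) fails.

It remains to check (3). We have \(|\psi_i|\le(4d/k)(\sqrt k+|(\Gamma z)_i|)\). Any \(s\) of the \(\psi_i\) therefore have Euclidean norm at most \(10d\sqrt{s/k}\). For an \(s\)-sparse vector \(u\), the vector \(\Xi u\) is \(s\)-sparse, and
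\[
\frac{\|\Xi u\|_p}{(d\mu_p)^{1/p}}
\le\frac{s^{1/p-1}\|\Xi u\|_1}{(d\mu_p)^{1/p}}
\le10\mu_p^{-1/p}\Big(\frac sd\Big)^{1/p-1}\sqrt{\frac sk}\,\|u\|_2 .
\]
For large \(C\), this is at most \((\delta/2)^{1/p}\|u\|_2\). Thus \(\delta_s\le\delta\). ∎

In particular, once \(d\ge Cs^{(2-p)/(2-2p)}\), ordinary \(l_1\) minimization can fail on a \(1\)-sparse vector. For the same matrix, (18) recovers every vector with at most \(cs/\ln^2s\) nonzero entries.

The maximization in Lemma 4 is the only step in constructing (16) for which we have no polynomial-time method. We now give evidence that some such step is needed.

Consider the following planted sparse vector problem. An unknown unit vector \(v\in\mathbb R^n\) has exactly \(k\) nonzero entries, all positive and within a factor \(2\) of one another. We are given the orthogonal projector \(P\) onto
\[
V=\operatorname{span}\{\mathbf 1,v,g^1,\dots,g^D\}, \tag{22}
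\]
where \(\mathbf 1\) is the all-ones vector and the \(g^l\) are independent standard Gaussian vectors. The task is to find \(v\).

This is a variant of the problem in [20–22], where \(\mathbf 1\) is absent and \(v\) may have signs. Up to logarithms, the polynomial-time guarantees there require \(k\lesssim n/\sqrt D\) or \(kD\lesssim n^{3/2}\). Lattice methods [23] require discrete entries. We know no polynomial-time method for (22) when \(k\) and \(D\) are both within logarithmic factors of \(n\), but its hardness is an assumption.

**Theorem 8.** *There is \(c=c(p,\delta)>0\) with the following property. Let \(k\le s\le n\) and \(D\) be positive integers, depending on \(n\), such that*
\[
D+s\ln(en/s)\le c\,n\,(k/s)^{(2-p)/(2-2p)}. \tag{23}
\]
*Suppose that a polynomial-time algorithm recovers every \(k\)-sparse \(x\) from \((\Phi,\Phi x)\), for every \(\Phi\) with \(n\) columns and \(\delta_s\le\delta\). Then a randomized polynomial-time algorithm finds \(v\) in (22) with probability tending to \(1\) as \(n\to\infty\). Time is measured in real arithmetic, with Gaussian sampling allowed.*

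*Proof.* For a small constant \(\alpha=\alpha(p,\delta)>0\), put
\[
\varepsilon=\alpha(k/s)^{(2-p)/(2-2p)},\qquad\eta=\alpha\sqrt\varepsilon,\qquad\tau=\varepsilon/k .
\]
Let \(\sigma=\langle\mathbf 1,v\rangle\in[\sqrt k/2,\sqrt k]\) and \(Q=P-vv^T\). We first show that, with probability \(1-o(1)\),
\[
\|Qx\|_2\le\eta\|x\|_2\quad\text{for all \(2s\)-sparse }x. \tag{24}
\]

Let \(\Pi\) project onto \(\{\mathbf 1,v\}^\perp\), and let \(\Gamma=\Pi[g^1,\dots,g^D]\). The range of \(Q\) is the orthogonal sum of \(\mathbb R(\mathbf 1-\sigma v)\) and the range of \(\Gamma\). For a \(2s\)-sparse unit vector \(x\), this gives
\[
\|Qx\|_2\le\frac{\sqrt{2s}+\sqrt k}{\sqrt{n-k}}+\frac{\|\Gamma^Tx\|_2}{\sigma_{\min}(\Gamma)} .
\]
By the standard Gaussian singular value bounds [19], \(\sigma_{\min}(\Gamma)\ge\sqrt n/2\) with probability \(1-o(1)\). On a fixed support of size \(2s\), the norm of \(\Gamma^T\) exceeds \(\sqrt D+\sqrt{2s}+t\) with probability at most \(e^{-t^2/2}\). Take \(t=3\sqrt{s\ln(en/s)}\) and a union bound over supports. Then (23) gives (24), if \(c\) is small enough in terms of \(\alpha\).

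By trying \(O(1/\alpha)\) values, we may assume that we know \(\tilde\sigma\ge\sqrt k/2\) with \(|\sigma/\tilde\sigma-1|\le\alpha\). Let \(g\in\mathbb R^n\) and \(g_0\in\mathbb R\) be standard Gaussian. Let \(\xi\) have coordinates equal to \(1/\tau\) with probability \(\tau\), and zero otherwise. Take all these variables independent, and form the random row
\[
a=(I-P)g+\frac{g_0}{\tilde\sigma}\big(\mathbf 1+(I-P)\xi\big). \tag{25}
\]
For \(x^*=(\tilde\sigma/\sigma)v\), we have \(\langle a,x^*\rangle=g_0\). We can thus generate exact measurements of \(x^*\) without knowing it.

Fix an \(s\)-sparse unit vector \(x\), and write \(Px=tv+q\), where \(t=\langle x,v\rangle\) and \(q=Qx\). Since \(P\mathbf 1=\mathbf 1\),
\[
\langle a,x\rangle=
\Big[\langle g,(I-P)x\rangle+g_0t\frac{\sigma}{\tilde\sigma}\Big]
+\frac{g_0}{\tilde\sigma}\langle\mathbf 1-\xi,q\rangle
+\frac{g_0}{\tilde\sigma}\langle\xi,x-tv\rangle .
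\]
The first term is centered Gaussian, with variance
\[
1-\|q\|_2^2+t^2(\sigma^2/\tilde\sigma^2-1)=1+O(\alpha).
\]
The second has \(L_2\) norm at most \(\eta/(\tilde\sigma\sqrt\tau)\le2\alpha\). The vector \(x-tv\) is \(2s\)-sparse with norm at most \(1\), so the third term has \(p\)th absolute moment at most
\[
\tilde\sigma^{-p}\tau^{1-p}(2s)^{1-p/2}\le4\varepsilon^{1-p}(s/k)^{1-p/2}=4\alpha^{1-p}.
\]
Since \(p<1\), a sufficiently small \(\alpha\) gives
\[
\big|\mathbb E|\langle a,x\rangle|^p-\mu_p\big|\le\delta\mu_p/2. \tag{26}
\]

Let \(\Phi\) consist of \(M\) independent copies of (25), multiplied by \((M\mu_p)^{-1/p}\). The variable \(\|a\|_2\) is subgaussian with parameter at most \(n^C\). The same then holds for \(|\langle a,x\rangle|^p\), uniformly over unit vectors \(x\). Also,
\[
\big||\langle a,x\rangle|^p-|\langle a,x'\rangle|^p\big|\le\|a\|_2^p\|x-x'\|_2^p .
\]
Apply Hoeffding's inequality to \(\|a\|_2^p\), and to \(|\langle a,x\rangle|^p\) on a net of the sphere with sufficiently small inverse-polynomial mesh. This net has \(\exp(O(n\ln n))\) points. Some \(M\) polynomial in \(n\) therefore makes all empirical \(p\)th moments accurate within \(\delta\mu_p/2\), with probability \(1-o(1)\). By (26), \(\delta_s\le\delta\), and the assumed algorithm returns \(x^*\).

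Finally, (24) implies that every \(k\)-sparse vector in \(V\) is a multiple of \(v\). Indeed, its component orthogonal to \(v\) is \(2s\)-sparse and fixed by \(Q\). So we run the algorithm within its time bound for each guess \(\tilde\sigma\), accept any nonzero \(k\)-sparse output in \(V\), and normalize it. ∎

Condition (23) allows \(k\) and \(D\) proportional to \(n\) for any fixed ratio \(s/k\). It also allows \(s/k\) of order \(\ln^3n\), with \(k\) and \(D\) within logarithmic factors of \(n\). The latter case lies in the range of Theorem 6.

We turn last to the matrix setting suggested in [5]. Here Gaussian sampling takes the place of coordinate sampling, and no preprocessing is needed. A dense block is handled by applying the result to the projected map \(B\mathcal A\).

**Theorem 9.** *Let \(\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^M\) be linear, with*
\[
(1-\delta)\|X\|_F^p\le\|\mathcal AX\|_p^p\le(1+\delta)\|X\|_F^p
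\quad\text{whenever }\operatorname{rank}X\le s .
\]
*Then nuclear norm minimization recovers every matrix of rank \(k\le c_0s/\kappa^2\) from its exact measurements. Here \(\kappa\) is as in Theorem 7, and \(c_0>0\) is an absolute constant.*

*Proof.* All constants in this proof are absolute. For a nonzero polynomial \(Y\) of degree at most two in Gaussian variables, the Carbery–Wright inequality [24] states that \(\mathbb P(|Y|\le t\|Y\|_{L_2})\le C\sqrt t\). Integrating this bound and applying Jensen's inequality gives
\[
(\mathbb E|Y|^p)^{1/p}\ge\exp(\mathbb E\ln|Y|)\ge c\|Y\|_{L_2}\ge c|\mathbb EY|. \tag{27}
\]

Let \(Z=U_1\Sigma U_2^T\) be a singular value decomposition, with \(\Sigma\) square. For independent standard Gaussian vectors \(g^l\), put
\[
X=\frac1s\sum_{l=1}^s(U_1\Sigma^{1/2}g^l)(U_2\Sigma^{1/2}g^l)^T .
\]
Then \(\operatorname{rank}X\le s\), \(\mathbb EX=Z\), and
\[
\mathbb E\|X\|_F^2=\|Z\|_F^2+(\|Z\|_F^2+\|Z\|_*^2)/s .
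\]
Apply (27) to each coordinate of \(\mathcal AX\) and sum the \(p\)th powers. This yields
\[
\|\mathcal AZ\|_p\le C(1+\delta)^{1/p}\big(\|Z\|_F+\|Z\|_*/\sqrt s\big)\quad\text{for all }Z. \tag{28}
\]

Now let \(Z\ne0\) lie in \(\ker\mathcal A\), and let \(Z_t\) denote its best rank-\(t\) approximation. By (5), \(\|Z-Z_s\|_F\le\|Z\|_*/\sqrt s\). Apply the lower isometry bound to \(Z_s\) and (28) to \(Z-Z_s\). We obtain \(\|Z_s\|_F\le2C\kappa\|Z\|_*/\sqrt s\). For small \(c_0\), it follows that
\[
\|Z_k\|_*\le\sqrt k\,\|Z_s\|_F<\|Z\|_*/2 .
\]
This is the null space criterion for nuclear norm recovery of all matrices of rank at most \(k\); see [25]. ∎

## 4. Final Remark

For fixed \(p<1\) and \(\delta<1\), the partial \(p\)-RIP of order \(s\) implies stable recovery by a linear program up to sparsity \(cs/\ln^2s\), whatever the dimensions of the matrix. This does not cover the whole range of Theorem 2, where nonconvex minimization reaches a constant multiple of \(s\). The logarithm comes from integrating the term \(u/\tau\) in (15), and we do not know whether another linear program of polynomial size can avoid it. The constants in Theorems 5 and 6 are not uniform as \(p\) tends to \(0\) or \(1\).

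Theorem 8 is a reduction, so it rules out efficient decoding without preprocessing only if problem (22) is hard. It remains open whether the same conclusion follows from a standard worst-case assumption.
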